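# A SHORT PROOF OF THE CONVERGENCE THEOREMS FOR MINIMIZATION-BASED NOISE LEVEL-FREE PARAMETER CHOICE RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kindermann (2011) proved a convergence theorem and a convergence rate theorem for spectral filter regularization in which the parameter minimizes a functional of the noisy data and the noise is suitably restricted. Short proofs of both are given, with no additional hypotheses. The rate theorem concerns symmetric subadditive functionals with monotone majorants that bound the two parts of the error. It is reduced to a single inequality that holds for every parameter, and the original monotonicity assumption on the filter turns out to be unnecessary. The convergence of the Hanke-Raus and quasi-optimality rules for standard methods, under the usual spectral noise condition, is then derived directly from the rate theorem.

**Key words.** regularization, heuristic parameter choice rule, noise condition, quasi-optimality rule, Hanke-Raus rule

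**AMS subject classifications.** 65J20, 47A52, 65J22

## 1. Introduction

When the size of the data error in an ill-posed problem is unknown, a common practice is to choose the regularization parameter by minimizing a computable functional $\psi(\alpha,y_\delta)$. The quasi-optimality rule [13] and the Hanke-Raus rules [6] are of this type. By Bakushinskii's theorem [1], no such rule converges for all admissible noise. Convergence can be recovered by restricting the noise, as was shown for the quasi-optimality rule by Kindermann and Neubauer [9] and by Neubauer [12].

Kindermann [7] extended this theory to general functionals and filters. His two main results are a convergence theorem [7, Theorem 3.6] and a convergence rate theorem [7, Theorem 3.12]. The first is proved with nested subsequences and a distinction of cases. The second is proved by estimating the approximation error and the propagated data error separately in each of two cases. This takes four chains of inequalities and uses the monotonicity of the filter. Later papers [5, 10, 11] control the selected parameter through a lower bound such as $\psi(\alpha,y_\delta)\ge C\alpha$. That is efficient for Tikhonov-type methods, but no such bound is available under the abstract hypotheses. Related frameworks appear in [2, 8].

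In this paper, we reprove both theorems. The main simplification concerns the rate theorem and comes from looking only at the three numbers
$$\psi(\beta,y),\qquad \psi(\beta,y_\delta-y),\qquad \psi(\beta,y_\delta).$$
Wherever $\beta$ lies, one of the first two is small. At the minimizer, the third is small as well. Subadditivity then forces the remaining one to be small. The true errors are never compared at different parameters, so the filter need not be monotone. For the qualitative theorem the gain is more modest: we keep the ingredients of [7] but arrange them so that each hypothesis disposes of one error term.

Section 2 fixes the setting. Section 3 contains the proofs of the two theorems. Section 4 verifies the hypotheses of the rate theorem for specific rules, and Section 5 compares the arguments with the earlier ones. No result of [7] is used in any proof.

## 2. Minimization-based parameter choice rules

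Let $A:X\to Y$ be a nonzero bounded linear operator between Hilbert spaces. We fix exact data $y\in D(A^\dagger)$ and put $x^\dagger=A^\dagger y$. For noisy data $y_\delta$ we write $e=y_\delta-y$ and $\delta=\|e\|$. The spectral families of $A^*A$ and $AA^*$ are $E_\lambda$ and $F_\lambda$, and $Q$ is the orthogonal projector onto $\overline{R(A)}$. Spectral integrals extend over $(0,\|A\|^2]$ unless a smaller range is indicated.

The parameters form a set $M\subset(0,\alpha_0]$ with $\overline M=M\cup\{0\}$. In particular, $M\cap[\eta,\alpha_0]$ is compact for every $\eta>0$.

**Definition 2.1.** A *spectral filter* is a family of piecewise continuous functions $g_\alpha:[0,\|A\|^2]\to\mathbb R$, $\alpha\in M$, such that

- $|\lambda g_\alpha(\lambda)|\le C_g$ for all $\alpha$ and $\lambda$;
- for each $\eta>0$ there is a $G_\eta$ with $|g_\alpha(\lambda)|\le G_\eta$ for all $\alpha\ge\eta$ and all $\lambda$;
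- $g_\alpha(\lambda)\to1/\lambda$ as $\alpha\to0$, for each $\lambda>0$.

We set $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$ and $R_\alpha=g_\alpha(A^*A)A^*$. The filter is *monotone* if, for each $\lambda>0$, $|g_\alpha(\lambda)|$ is nonincreasing and $|r_\alpha(\lambda)|$ is nondecreasing in $\alpha$.

With the approximation error $B(\alpha)=\|R_\alpha y-x^\dagger\|$, we have
$$\|R_\alpha y_\delta-x^\dagger\|\le B(\alpha)+\|R_\alpha e\|, \tag{2.1}$$
where
$$B(\alpha)^2=\int r_\alpha^2\,d\|E_\lambda x^\dagger\|^2,\qquad \|R_\alpha e\|^2=\int\lambda g_\alpha^2\,d\|F_\lambda e\|^2 .$$
Three textbook facts [3] will be needed:
$$B(\alpha)\to0\quad\text{as }\alpha\to0, \tag{2.2}$$
$$\|R_\alpha\|^2\le C_gG_\eta\quad\text{for }\alpha\ge\eta, \tag{2.3}$$
$$\|R_\alpha e\|\to\infty\quad\text{as }\alpha\to0,\text{ if }e\notin D(A^\dagger). \tag{2.4}$$
The first follows by dominated convergence, and the second from $\lambda g_\alpha^2\le C_gG_\eta$. The third follows from Fatou's lemma and the Picard criterion, which says that $e\in D(A^\dagger)$ if and only if $\int\lambda^{-1}d\|F_\lambda e\|^2<\infty$.

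The standing hypotheses of [7] on the functional are the following. Each of our results states which of them it uses.

**Assumption 2.2.**

- (A1) $\psi$ maps $M\times Y$ into $[0,\infty)$.
- (A2) $\psi(\alpha,-z)=\psi(\alpha,z)$.
- (A3) $\psi$ is continuous in $z$ for fixed $\alpha$.
- (A4) $\psi$ is lower semicontinuous in $\alpha$ for fixed $z$.
- (A5) $\psi(\alpha,z)\to0$ as $\alpha\to0$ for $z\in D(A^\dagger)$.

The rule selects any global minimizer $\alpha^*(z)\in M$ of $\psi(\cdot,z)$ and returns $\alpha^*(z)=0$ if there is none. Under (A4),
$$\liminf_{\alpha\to0}\psi(\alpha,z)>\inf_{\alpha\in M}\psi(\alpha,z)\quad\Longrightarrow\quad\alpha^*(z)\in M, \tag{2.5}$$
because the minimization may then be restricted to a compact set $M\cap[\eta,\alpha_0]$.

## 3. Convergence and convergence rates

Throughout this section, $R_\alpha$ is generated by an arbitrary spectral filter.

### 3.1. The convergence theorem

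We recall Conditions 3.2 and 3.3 of [7] at the exact data $y$.

**Condition 3.1** (Consistency). If $\alpha_n\in M$ converges to a point of $M$, $z_n\to y$, and $\psi(\alpha_n,z_n)\to0$, then $B(\alpha_n)\to0$.

**Condition 3.2** (Noise condition). There is a set $\mathcal N_y\subset Y$ such that every sequence $z_n\in\mathcal N_y$ with $z_n\to y$ has the following properties.

- (a) $\liminf_{\alpha\to0}\psi(\alpha,z_n)>\inf_{\alpha\in M}\psi(\alpha,z_n)$ for all $n$.
- (b) If $M\ni\alpha_n\to0$ and $\psi(\alpha_n,z_n)\to0$, then $\|R_{\alpha_n}(z_n-y)\|\to0$.

**Theorem 3.3** (Convergence; [7, Theorem 3.6]). *Assume (A1), (A3)–(A5), and Conditions 3.1 and 3.2. If $y_n\in\mathcal N_y$ and $y_n\to y$, then $\alpha_n:=\alpha^*(y_n)>0$ and $R_{\alpha_n}y_n\to x^\dagger$.*

*Proof.* By (a) and (2.5), $\alpha_n\in M$. Minimality and (A3) give $\limsup_n\psi(\alpha_n,y_n)\le\psi(\alpha,y)$ for all $\alpha\in M$, so $\psi(\alpha_n,y_n)\to0$ by (A5). Let $\varepsilon>0$.

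If $B(\alpha_n)\ge\varepsilon$ for infinitely many $n$, then these $\alpha_n$ stay away from $0$ by (2.2). They therefore accumulate in $M$, which contradicts Condition 3.1.

If $\|R_{\alpha_n}(y_n-y)\|\ge\varepsilon$ for infinitely many $n$, then $\|R_{\alpha_n}\|\to\infty$ along these $n$. They therefore satisfy $\alpha_n\to0$ by (2.3), which contradicts (b).

Hence both terms in (2.1) tend to $0$. ∎

### 3.2. The convergence rate theorem

We now fix $y_\delta=y+e$. The hypotheses of [7, Theorem 3.12] on $\psi$, specialized to these data, are collected in one condition.

**Condition 3.4.** There are constants $\kappa,\kappa_l>0$, a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$, a nondecreasing function $\rho_\uparrow:M\to\mathbb R$, and a nonincreasing function $\rho_\downarrow:M\to\mathbb R$ such that, for all $\alpha\in M$,
$$\psi(\alpha,z+z')\le\kappa\big(\psi(\alpha,z)+\psi(\alpha,z')\big)\qquad(z,z'\in Y), \tag{3.1}$$
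$$\psi(\alpha,y)\le\rho_\uparrow(\alpha),\qquad\psi(\alpha,e)\le\rho_\downarrow(\alpha), \tag{3.2}$$
$$B(\alpha)\le\Phi\big(\psi(\alpha,y)\big), \tag{3.3}$$
$$\kappa_l\|R_\alpha e\|\le\psi(\alpha,e). \tag{3.4}$$
Moreover, $e\notin D(A^\dagger)$.

In the numbering of [7], (3.1) is Condition 3.7, (3.2) is (3.11)–(3.12), and (3.3) is Condition 3.8. Inequality (3.4), together with $e\notin D(A^\dagger)$, is Condition 3.10. An inequality of the form (3.4) goes back to Glasko and Kriksin [4]. We put
$$\sigma=\inf_{\alpha\in M}\big(\rho_\uparrow(\alpha)+\rho_\downarrow(\alpha)\big).$$
The next lemma limits the cancellation between exact data and noise that can occur inside $\psi$.

**Lemma 3.5.** *Assume (A1), (A2), (3.1), and (3.2). Then, for every $\beta\in M$,*
$$\max\{\psi(\beta,y),\psi(\beta,e)\}\le\kappa\big(\sigma+\psi(\beta,y_\delta)\big). \tag{3.5}$$

*Proof.* For any $\alpha\in M$ we have $\psi(\beta,y)\le\rho_\uparrow(\alpha)$ if $\beta\le\alpha$, and $\psi(\beta,e)\le\rho_\downarrow(\alpha)$ if $\beta\ge\alpha$. So the smaller of $\psi(\beta,y)$ and $\psi(\beta,e)$ is at most $\sigma$. The larger is bounded by applying (3.1) and (A2) to $y=y_\delta-e$ or to $e=y_\delta-y$. ∎

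**Theorem 3.6** (Convergence rate). *Assume (A1), (A2), (A4), and Condition 3.4. Then $\alpha^*:=\alpha^*(y_\delta)>0$, and with $C=\kappa+\kappa^2$,*
$$\|R_{\alpha^*}y_\delta-x^\dagger\|\le\Phi(C\sigma)+\frac{C}{\kappa_l}\,\sigma. \tag{3.6}$$

*Proof.* By (2.4), (3.4), and (3.5), $\psi(\beta,y_\delta)\to\infty$ as $\beta\to0$, so $\alpha^*\in M$ by (2.5). Minimality, (3.1), and (3.2) give $\psi(\alpha^*,y_\delta)\le\kappa\sigma$. By (3.5), both $\psi(\alpha^*,y)$ and $\psi(\alpha^*,e)$ are then at most $C\sigma$. Insert these bounds into (3.3) and (3.4), and use (2.1). ∎

Since $\Phi$ is nondecreasing, (3.6) implies, with $\tilde C=C\max\{1,1/\kappa_l\}$,
$$\|R_{\alpha^*}y_\delta-x^\dagger\|\le\inf_{\alpha\in M}\Big\{\Phi\big[\tilde C(\rho_\uparrow(\alpha)+\rho_\downarrow(\alpha))\big]+\tilde C\big(\rho_\uparrow(\alpha)+\rho_\downarrow(\alpha)\big)\Big\}.$$
This is the conclusion of [7, Theorem 3.12]. The infimum is written there over $\alpha>0$, but both the hypotheses and the proof in [7] take $\alpha\in M$. We have not used (A3), (A5), the monotonicity of the filter, or the continuity of $\Phi$.

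The optimal order theorem [7, Theorem 3.13] is a special case.

**Corollary 3.7** (Optimal order). *Let the filter be monotone, let (A1), (A2), (A4), and (3.1) hold, and let $e\notin D(A^\dagger)$. Suppose that, with positive constants and for all $\alpha\in M$,*
$$\kappa_1B(\alpha)\le\psi(\alpha,y)\le\kappa_3B(\alpha),\qquad\kappa_2\|R_\alpha e\|\le\psi(\alpha,e)\le\kappa_4\|R_\alpha e\|.$$
*Then*
$$\|R_{\alpha^*}y_\delta-x^\dagger\|\le(\kappa+\kappa^2)\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big)\inf_{\alpha\in M}\big(\kappa_3B(\alpha)+\kappa_4\|R_\alpha e\|\big).$$

*Proof.* Apply Theorem 3.6 with $\Phi(t)=t/\kappa_1$, $\kappa_l=\kappa_2$, $\rho_\uparrow=\kappa_3B$, and $\rho_\downarrow(\alpha)=\kappa_4\|R_\alpha e\|$. The last two functions are monotone because the filter is. ∎

## 4. Application to specific rules

This section is not needed for the two main theorems. It shows that Theorem 3.6 alone also yields the concrete convergence result [7, Theorem 4.6].

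We consider three methods:

- Tikhonov regularization, $r_\alpha(\lambda)=\alpha/(\alpha+\lambda)$;
- Landweber iteration, $r_\alpha(\lambda)=(1-\lambda)^{1/\alpha}$, with $\|A\|\le1$ and $1/\alpha\in\mathbb N$;
- spectral cutoff, $r_\alpha(\lambda)=1$ for $\lambda<\alpha$ and $r_\alpha(\lambda)=0$ otherwise.

The functionals have the form
$$\psi(\alpha,z)^2=\int\frac{w_\alpha(\lambda)}{\lambda}\,d\|F_\lambda z\|^2,\qquad\text{so that}\qquad\psi(\alpha,y)^2=\int w_\alpha\,d\|E_\lambda x^\dagger\|^2 .$$
The weights, together with two exponents $p$ and $m$ used below, are as follows.

| Rule | $w_\alpha$ | $p$ | $m$ |
|---|---|---|---|
| Hanke-Raus (HR), $\tau\in(0,\infty]$ | $(\lambda/\alpha)\,r_\alpha^{2+1/\tau}$ | $1$ | $2+1/\tau$ |
| quasi-optimality (QO) | $r_\alpha^2(1-r_\alpha)^2$ | $2$ | $2$ |
| discrete quasi-optimality (DQO) | $(r_\alpha-r_{\hat\alpha})^2$ | $2$ | $2$ |

For DQO, $M$ consists of a decreasing sequence, and each $\alpha\in M$ is assigned some $\hat\alpha\in M$ with $\hat\alpha\le q\alpha$, where $q\in(0,1)$ is fixed. For the other rules we put $\hat\alpha=\alpha$.

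For fixed $\nu,t_1>0$, let $\mathcal N_p$ be the set of all $e$ with $Qe\neq0$ that satisfy the noise condition of [7, 9, 12],
$$t^p\int_{\lambda>t}\lambda^{-1}\,d\|F_\lambda e\|^2\le\nu\int_{0<\lambda\le t}\lambda^{p-1}\,d\|F_\lambda e\|^2\qquad(0<t\le t_1). \tag{4.1}$$
Only $Qe$ enters (4.1), as in [7, Proposition 4.5], and $\mathcal N_2\subset\mathcal N_1$. The requirement $Qe\ne0$ is implicit in [7, Condition 3.10]. Without it, a minimizer need not exist.

**Theorem 4.1.** *Consider HR with any of the three methods, or QO or DQO with Tikhonov regularization or Landweber iteration. Let $p$ be as in the table. If $e\in\mathcal N_p$, then $\alpha^*(y_\delta)>0$. Moreover, $R_{\alpha^*(y_\delta)}y_\delta\to x^\dagger$ as $\delta\to0$, uniformly in $e\in\mathcal N_p$.*

*Proof.* We first record pointwise bounds. Write $s=\lambda/\alpha$. All three methods satisfy
$$\max\{0,1-s\}\le r_\alpha\le\min\{1,1/s\}.$$
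Tikhonov regularization and Landweber iteration also satisfy $r_\alpha\le1/(1+s)$, that is, $1-r_\alpha\ge s/(1+s)$. For Landweber iteration these bounds follow from Bernoulli's inequality and $1-\lambda\le1/(1+\lambda)$.

For DQO we have in addition
$$r_\alpha-r_{\hat\alpha}\ge(1-q)\,r_\alpha(1-r_\alpha).$$
For Tikhonov regularization this is clear from $r_\alpha-r_{\hat\alpha}=\lambda(\alpha-\hat\alpha)/((\lambda+\alpha)(\lambda+\hat\alpha))$. For Landweber iteration it follows from $r_{\hat\alpha}\le r_\alpha^{1/q}\le r_\alpha^{2-q}\le r_\alpha(q+(1-q)r_\alpha)$. Thus the DQO weight is at least $(1-q)^2$ times the QO weight.

In all cases it follows that, with some $c>0$ independent of $\alpha$ and $\lambda$,
$$w_\alpha\le\min\{1,\ \alpha/\lambda,\ \lambda/\hat\alpha\}, \tag{4.2}$$
$$w_\alpha\ge c\,s^p\quad\text{for }s\le\tfrac12, \tag{4.3}$$
$$w_\alpha\ge c\,\lambda^2r_\alpha^m. \tag{4.4}$$
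For (4.2), use $w_\alpha\le r_\alpha$ and $1-r_{\hat\alpha}\le\lambda/\hat\alpha$. For (4.3), use $r_\alpha\ge\frac12$. For (4.4), use $\alpha\le\alpha_0$ and $\lambda\le\|A\|^2$.

We now check the hypotheses of Theorem 3.6. Each $\psi(\alpha,\cdot)$ is a seminorm, which gives (A1), (A2), and (3.1) with $\kappa=1$. The weights are lower semicontinuous in $\alpha\in M$, so (A4) holds by Fatou's lemma.

*The majorants.* By (4.2), the inequalities (3.2) hold with
$$\rho_\uparrow(\alpha)^2=\int\min\{1,\alpha/\lambda\}\,d\|E_\lambda x^\dagger\|^2,\qquad\rho_\downarrow(\alpha)=\delta\sup_{\beta\in M,\ \beta\ge\alpha}\hat\beta^{-1/2}.$$
The supremum is finite, and $\rho_\uparrow(\alpha)\to0$ as $\alpha\to0$. Hence $\sigma$ depends on $e$ only through $\delta$ and tends to $0$ with $\delta$.

*The approximation error.* Let $\varepsilon>0$. By (4.4), at each $\lambda$ we have $r_\alpha\le\varepsilon$, or $\lambda\le\varepsilon$, or $w_\alpha\ge c\varepsilon^{m+2}$. Since $r_\alpha\le1$, (3.3) holds with
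$$\Phi(t)^2=\inf_{\varepsilon>0}\Big\{\varepsilon^2\|x^\dagger\|^2+\int_{0<\lambda\le\varepsilon}d\|E_\lambda x^\dagger\|^2+\frac{t^2}{c\,\varepsilon^{m+2}}\Big\}.$$
This function is nondecreasing, and $\Phi(t)\to0$ as $t\to0$.

*The data error.* As in [7, 12], we split the integral at $t=\gamma\alpha$, where $\gamma=\min\{\frac12,t_1/\alpha_0\}$. From $0\le1-r_\alpha\le\min\{1,s\}$, (4.1), and (4.3), we obtain
$$\begin{aligned}\|R_\alpha e\|^2&\le\int_{0<\lambda\le t}\frac{s^p}{\lambda}\,d\|F_\lambda e\|^2+\int_{\lambda>t}\frac1\lambda\,d\|F_\lambda e\|^2\\&\le(1+\nu\gamma^{-p})\int_{0<\lambda\le t}\frac{s^p}{\lambda}\,d\|F_\lambda e\|^2\le\frac{1+\nu\gamma^{-p}}{c}\,\psi(\alpha,e)^2.\end{aligned}$$
This is (3.4), with $\kappa_l$ independent of $e$. Furthermore, (4.1) implies
$$\int_{\lambda>t}\lambda^{-1}d\|F_\lambda e\|^2\le\nu\int_{0<\lambda\le t}\lambda^{-1}d\|F_\lambda e\|^2\qquad(0<t\le t_1).$$
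If $e\in D(A^\dagger)$, the right-hand side would tend to $0$ with $t$, forcing $Qe=0$. Hence $e\notin D(A^\dagger)$.

Theorem 3.6 now gives $\alpha^*>0$ and bounds the error by $\Phi(2\sigma)+2\sigma/\kappa_l$, which tends to $0$ with $\delta$. ∎

## 5. Discussion

Several ingredients above are taken from earlier work. The framework and all the conditions are due to Kindermann [7], who builds on [9, 12]. Comparing the selected parameter with an arbitrary one, and using subadditivity in reverse, are also steps of his proof.

What differs is the order of these steps. In [7], the position of $\alpha^*$ relative to a comparison parameter is fixed first. In each case, one error term is transported to the comparison parameter by the monotonicity of the filter, and the other is estimated through $\psi$. The existence of the minimizer is obtained in a separate lemma. Here the comparison is made once, for $\psi$ alone and before any minimization. The resulting inequality (3.5) replaces the four chains of estimates and also gives existence. We are not aware of an earlier use of (3.5) for this purpose. Our comparison of proofs refers to [5, 7, 10, 11]; we have not checked the arguments of [2, 8] in detail.

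Because (3.5) holds for every parameter, exact minimization is not essential. Under the hypotheses of Theorem 3.6, any $\beta\in M$ with $\psi(\beta,y_\delta)\le K\min_{\alpha\in M}\psi(\alpha,y_\delta)$ satisfies (3.6), with $\beta$ in place of $\alpha^*$ and $C=\kappa+K\kappa^2$.

Finally, for the rules of Section 4, convergence no longer needs a theory of its own. In [7] it is reached through the qualitative theorem and the lemmas that verify its two conditions. Here it follows from the rate theorem, since an admissible $\Phi$ with $\Phi(t)\to0$ as $t\to0$ exists for every exact solution. Theorem 3.3 remains relevant for functionals that are not subadditive.
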